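# The maximum of smooth functions with stochastic gradients: the optimal number of oracle calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimization of the maximum of $m$ smooth convex functions when one oracle call returns the value and a stochastic gradient of one function. If the stochastic gradients have second moment at most $\sigma^2$, the dimension-free oracle complexity is, up to logarithmic factors,
$$m\left(\frac{LR^2}{\varepsilon}\right)^{1/3}+m\left(\frac{\sigma R}{\varepsilon}\right)^{2/5}+\frac{\sigma^2R^2}{\varepsilon^2}$$
for all sufficiently small $\varepsilon$. The middle term is new in both the upper and the lower bound. It is necessary already for affine functions and sub-Gaussian noise, so for the max-type model the deterministic and statistical complexities do not simply add. The method uses function values to reduce the cost of batching quadratically.

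Bibliography: 12 titles.

## 1. Introduction

Consider the problem
$$F(x)=\max_{1\le i\le m}f_i(x)\to\min_{x\in Q\subset\mathbb R^n},\tag{1.1}$$
where $Q$ is a convex compact set with nonempty interior and Euclidean diameter at most $R$. For all $x,y\in\mathbb R^n$ the functions satisfy
$$f_i(x)+\langle\nabla f_i(x),y-x\rangle\le f_i(y)\le f_i(x)+\langle\nabla f_i(x),y-x\rangle+\frac L2\|y-x\|^2.\tag{1.2}$$

A call to the oracle at $(i,x)$, $x\in Q$, returns the value $f_i(x)$ and a random vector $g$, generated with fresh randomness, such that
$$\mathbb E g=\nabla f_i(x),\qquad \mathbb E\|g-\nabla f_i(x)\|^2\le\sigma^2,\qquad \mathbb E\|g\|^2\le G^2.\tag{1.3}$$
We may assume $\sigma\le G$. Let $x_*$ be a solution of (1.1). A point $x\in Q$ is an $\varepsilon$-solution if $F(x)-F(x_*)\le\varepsilon$. Put
$$\kappa=\frac{LR^2}{\varepsilon},\qquad M=\frac{\sigma R}{\varepsilon},\qquad K=\frac{GR}{\varepsilon}.$$
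The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide logarithmic factors, none of which depends on $n$.

For $m=1$, an $\varepsilon$-solution can be found in
$$O\left(1+\sqrt\kappa+M^2\right)\tag{1.4}$$
calls [2]. This is the sum of a deterministic and a statistical term. Dvinskikh, Tyurin, Gasnikov and Omelchenko [1] derive such estimates from convergence theorems for inexact models. In their last section they apply this approach to (1.1), with exact values and sub-Gaussian gradient noise:
$$\mathbb E\exp\left(\|g-\nabla f_i(x)\|^2/\sigma^2\right)\le \exp(1).\tag{1.5}$$
Their model, the maximum of the noisy linearizations, is biased. Suppressing the bias by batching gives $\tilde O(m(1+\sqrt\kappa)(1+M^2))$ calls. This raises the question of what replaces (1.4) for this model.

For exact gradients much more is known. Nesterov's method [3, §2.3] needs $O(m(1+\sqrt\kappa))$ calls. Carmon, Jambulapati, Jin and Sidford [4, Theorem 3] proved that every randomized method needs
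$$\Omega\left(m\min\{\kappa^{1/3},K^{2/3}\}\right)\tag{1.6}$$
calls, and in [5] they obtained the upper bound $\tilde O(m+m\kappa^{1/3}+K^2)$. That method predicts the values of all the functions from their exact linearizations. Without smoothness, Asi et al. [6] obtained $\tilde O(mK^{2/3}+K^2)$. Their bound is stated for exact subgradients, but uses them only inside unbiased estimators, so it is the natural benchmark for (1.3). Exact values with stochastic subgradients of nonsmooth functions are also studied in [7].

We show that under (1.3) the optimal coefficient of $m$ is $1+\kappa^{1/3}+M^{2/5}$, up to logarithms, whenever $\kappa\le K^2$. In terms of $\varepsilon$, this lowers the benchmark from $\varepsilon^{-2/3}$ to $\varepsilon^{-2/5}$, and shows that the noiseless rate $\varepsilon^{-1/3}$ cannot be reached.

Several tools come from earlier work. Sketches protected from adaptivity by rejection sampling are used in [5], where the gradients are known and the aim is to save arithmetic. Correcting a public estimate only when it errs is the idea of [8]. Multiplicative reweighting of constraints goes back at least to [9], and the randomly refreshed anchor is from [10]. The lower bound combines the chain of [4] and rare informative gradients, as in [11], with Gaussian masks and decoy links that conceal the chain from exact values.

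Section 2 states the results. Section 3 introduces the model and the method, and contains the proofs.

## 2. Main results

**Theorem 1.** *Under (1.2) and (1.3), a randomized method finds an $\varepsilon$-solution with probability at least $1-\gamma$ in*
$$\tilde O\left(m\left(1+\kappa^{1/3}+M^{2/5}\right)+K^2\right)$$
*calls, with logarithmic dependence on $1/\gamma$. If $F$ is $\mu$-strongly convex on $Q$, then*
$$\tilde O\left(m\left(1+\left(\frac L\mu\right)^{1/3}+\left(\frac{\sigma^2}{\mu\varepsilon}\right)^{1/5}\right)+\frac{G^2}{\mu\varepsilon}\right)$$
*calls suffice.*

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $T\ge8$ be a multiple of $4$, and let*
$$m\ge CT^4\ln^2m,\qquad m\ge 2,\qquad M\ge CT^{5/2}\sqrt{\ln m}.$$
*For every randomized method making at most $cmT$ calls, there is a problem (1.1) with $m+1$ affine functions on which it finds an $\varepsilon$-solution with probability less than $1/2$. The oracle satisfies (1.5), and (1.3) with $G=\sigma$.*

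Let $\mathcal N$ be the least number of calls that suffices, with probability $2/3$, for all problems (1.1)–(1.3) in all dimensions.

**Corollary.** *Let $\varepsilon\le GR/4$ and $L\varepsilon\le G^2$, and put $P=1+\kappa^{1/3}+M^{2/5}$. Then*
$$\tilde\Omega\left(mP+M^2\right)\le\mathcal N\le\tilde O\left(mP+K^2\right).$$
*In particular, if only the second moment is bounded, so that $\sigma=G$, then*
$$\mathcal N=\tilde\Theta\left(m\kappa^{1/3}+mM^{2/5}+M^2\right).$$

The bounds also match for every $\sigma$ when $mP\ge K^2$. In the remaining case, where $\sigma\ll G$ and $m$ is small, we do not determine the optimal additive term. Only oracle calls are counted, and arithmetic cost is not optimized.

To compare with (1.4), take affine functions. With exact gradients, $m$ calls reveal the whole problem. With noise, a single function costs $O(M^2)$ calls. Yet for $m=M^2$ the noisy problem costs $\tilde\Omega(m^{6/5})$ calls.

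The upper bound rests on the next statement. An ordinary batch estimates a gradient to accuracy $\eta$ at cost $\sigma^2/\eta^2$. With function values, cost about $\sigma/\eta$ gives that accuracy along every direction the method actually tries.

**Theorem 3 (batching with values).** *Let $x_0\in\operatorname{int}Q$, $a_i=\nabla f_i(x_0)$, $\eta>0$ and $N\ge3$. There is a procedure that receives up to $N$ unit vectors $v$, each possibly depending on its earlier answers, and estimates $\langle a_i,v\rangle$ for all $i$. It can be coupled with an ideal procedure whose errors never exceed $\eta$. With probability at least $0.9$, the two give identical answers and the real procedure makes*
$$O\left(m(1+\sigma/\eta)\ln^3(mN)\right)$$
*calls in total.*

The exponents arise as follows, ignoring logarithms. The method makes $T$ passes over the functions. It needs $T^3\gtrsim\kappa$, and directional derivatives at a *single* point with accuracy $\eta\simeq\varepsilon T^{3/2}/R$. By Theorem 3 the cost per function is $T+M/T^{3/2}$. The best admissible choice is $T\simeq1+\kappa^{1/3}+M^{2/5}$.

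## 3. The model and the method

The method works in phases. A phase receives $x_0\in\operatorname{int}Q$ and a guess $\Delta>0$ for the residual $F(x_0)-F(x_*)$. Within a phase, shift the coordinates and values so that $x_0=0$ and $F(0)=0$. Put
$$a_i=\nabla f_i(0),\qquad e_i(u)=\max\{f_i(u)+\Delta,0\},\qquad \Pi_i(s,\lambda)=\lambda f_i(s/\lambda)\quad(\lambda>0).$$
By convexity, $\Pi_i$ is subadditive in $(s,\lambda)$. Since $f_i(0)\le0$, it is nonincreasing in $\lambda$.

The parameters of the phase are
$$\Lambda=24+\ln m,\qquad \delta=\frac{\Delta}{20\Lambda},\qquad T=\left\lceil200+\left(\frac{400LR^2}{\delta}\right)^{1/3}+\left(\frac{\sigma R}{\delta}\right)^{2/5}\right\rceil,$$
$$N=\left\lceil4T+\frac{4G^2R^2}{\delta^2}\right\rceil,\quad B=T\delta,\quad \varrho^2=\frac{800R^2}{T},\quad \eta=\frac B\varrho,\quad \beta=\frac TN,\quad h=\frac{R}{G\sqrt N}.$$
They satisfy
$$\frac{L\varrho^2}{2T}\le B,\qquad \frac\sigma\eta\le29T,\qquad\beta\le\frac14.\tag{3.1}$$

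The method keeps a sum $s$ of recorded points, an anchor $w$, and numbers $\lambda_i$. Its model of the $i$-th function is
$$\psi_i(u)=\Pi_i(s+w,\lambda_i+1+T)-\Pi_i(s,\lambda_i)+\langle a_i,u-w\rangle.\tag{3.2}$$
The first two terms cost two function values. The slope $a_i$ stays the same throughout the phase.

> **Algorithm 1. One phase**
>
> **Input:** $x_0=0$ and $\Delta>0$.
>
> Set $u=w=s=0$, $\lambda_i=1$, $c_i=0$. Compute the first two terms of (3.2), and start the procedure of Theorem 3. Repeat the following $N$ times.
>
> 1. If $\|u-w\|>\varrho$, call the step *far*. Otherwise submit the direction of $u-w$ (if nonzero) to the procedure, and form estimates $\tilde\psi_i$ of $\psi_i(u)$. Call the step an *alarm* if $\tilde\psi_i>3B-\Delta$ for some $i$, and *quiet* otherwise.
> 2. At an alarm, take the least such $i$. At any other step, draw $i$ with probability $p_i\propto\exp(c_i/B)$.
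> 3. Call the oracle at $(i,u)$. Put $\hat g=g\,\mathbf 1\{e_i(u)>0\}$ and $u^+=\operatorname{proj}_Q\big((1-\beta)u+\beta w-h\hat g\big)$.
> 4. Toss an independent coin with probability $\beta$ of heads. On heads at a quiet step, *record* $u$: set $s:=s+u$ and, for every $i$,
> $$c_i:=c_i+\min\{e_i(u),B\},\qquad \lambda_i:=\lambda_i+1+2T\,\mathbf 1\{e_i(u)>B\}.$$
> 5. On heads at any step, set $w:=u$ and recompute the first two terms of (3.2).
> 6. Set $u:=u^+$.
>
> **Output:** $s/\max_i\lambda_i$.

After $k$ records, $s$ is a sum of $k$ points of $Q$ and $\lambda_i\ge k+1$. Hence all calls are made in $Q$, and the output lies in $\operatorname{int}Q$.

### 3.1. Batching with function values

**Proof of Theorem 3.** We describe the procedure for one function and omit its index. Put
$$r=\max\{1,\lceil\sigma/\eta\rceil\},\qquad D=6\eta\sqrt r,\qquad \alpha=\frac{\eta}{4\ln N},\qquad\nu=\frac{\alpha}{4\sqrt N}.$$

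*Initial estimate.* An average of $r$ stochastic gradients at $x_0$ is within $2\sigma/\sqrt r$ of $a$ with probability at least $3/4$. Take $O(\ln 2m)$ such averages, and select one whose median distance to the averages is least (the device of [12]). By Hoeffding's inequality, more than half are within $2\sigma/\sqrt r$ of $a$, except with probability $1/(30m)$. The selected vector $\hat a$ then satisfies
$$\|\hat a-a\|\le6\sigma/\sqrt r\le D.$$
Condition on this holding for all $m$ functions.

*Measurements.* By (1.2), a finite difference at $x_0$ with a sufficiently small fixed step gives a number $\partial(v)$ with $|\partial(v)-\langle a,v\rangle|\le\nu$, for every unit $v$. It costs one call in $Q$ and is a deterministic function of $v$.

*The ideal procedure.* On receiving $v$, let $\rho=\partial(v)-\langle\hat a,v\rangle$. Draw a fresh standard exponential variable $\zeta$, and put $\vartheta=\eta/2-\alpha\zeta$. If $|\rho|>\vartheta$, update $\hat a:=\hat a+\rho v$. Answer $\langle\hat a,v\rangle$. The error is always at most $\eta/2+\nu\le\eta$.

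An update changes $z=a-\hat a$ to a vector $z^+$ with
$$\|z^+\|^2\le\|z\|^2-\langle z,v\rangle^2+\nu^2.$$
Thus $\|z\|^2\le2D^2$ throughout. If $|\rho|>\eta/4$, then $|\langle z,v\rangle|\ge\eta/8$, so there are at most $128D^2/\eta^2$ updates of this kind. If $|\rho|\le\eta/4$, an update requires $\zeta>\ln N$, which has probability $1/N$. The expected number of updates is therefore $O(r)$.

*The real procedure.* At the start, draw standard Gaussian vectors $\pi_1,\dots,\pi_d$, where $d=\lceil C(D/\alpha)^2\ln(mN)\rceil$. By finite differences, obtain numbers $y_j$ with $|y_j-\langle a,\pi_j\rangle|\le\nu/\|\pi_j\|$. On receiving $v$, compute
$$\tilde\rho=\frac1d\sum_{j=1}^d\big(y_j-\langle\hat a,\pi_j\rangle\big)\langle\pi_j,v\rangle.$$
Measure $\partial(v)$ only if $|\tilde\rho|>\vartheta-\alpha$, and in that case apply the ideal rule. Otherwise leave $\hat a$ unchanged. Answer $\langle\hat a,v\rangle$.

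*Coupling.* Run the two procedures, together with the algorithm that queries them, on the same random variables. The entire ideal run is independent of the vectors $\pi_j$. For each pair $(z,v)$ in that run,
$$|\tilde\rho-\rho|\le2\nu+\left|\frac1d\sum_j\langle z,\pi_j\rangle\langle\pi_j,v\rangle-\langle z,v\rangle\right|.$$
The summands have mean $\langle z,v\rangle$ and subexponential norm $O(D)$. For large $C$, Bernstein's inequality and a union bound give $|\tilde\rho-\rho|\le\alpha$ for all $mN$ pairs, except with probability $1/30$. On this event the real procedure misses no update, so the runs coincide by induction.

On the same event, a measurement is made only if $|\rho|>\vartheta-2\alpha$. For every real $x$,
$$\Pr(\zeta>x-2)\le \exp(2)\Pr(\zeta>x).$$
Hence, in the ideal run, the expected number of steps with $|\rho|>\vartheta-2\alpha$ is at most $\exp(2)$ times the expected number of updates. By Markov's inequality there are $O(mr)$ such steps over all functions, except with probability $1/30$.

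The three failure probabilities sum to $0.1$. Since $d=O(r\ln^3(mN))$, the stated cost follows. ∎

### 3.2. Stochastic method for the maximum of smooth functions

The model (3.2) need not approximate $f_i$. Up to $B$, it lies below $f_i$ and above the increment of $\Pi_i$ caused by recording a point. This is why the slope does not have to be recomputed.

**Lemma 1.** *If $\|u-w\|\le\varrho$, then*
$$\Pi_i(s+u,\lambda_i+1+2T)-\Pi_i(s,\lambda_i)-B\le\psi_i(u)\le f_i(u)+B.\tag{3.3}$$

**Proof.** By (1.2), (3.1) and $f_i(0)\le0$, we have $\Pi_i(z,T)\le\langle a_i,z\rangle+B$ whenever $\|z\|\le\varrho$. Subadditivity gives
$$\Pi_i(s+u,\lambda_i+1+2T)\le\Pi_i(s+w,\lambda_i+1+T)+\Pi_i(u-w,T),$$
$$\Pi_i(s+w,\lambda_i+1+T)\le\Pi_i(s,\lambda_i)+f_i(u)+\Pi_i(w-u,T).$$
Bounding the last term of each line yields the two sides of (3.3). ∎

**Lemma 2.** *Suppose $F(x_*)\le F(x_0)-\Delta$ and $\|x_0-x_*\|\le R$. With probability at least $1/2$, Algorithm 1 makes $O(N+mT\ln^3(mN))$ calls and returns a point $x$ with*
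$$F(x)\le F(x_0)-\frac{\Delta}{12\Lambda}.$$

**Proof.** First run the algorithm with the ideal procedure, so that $|\tilde\psi_i-\psi_i(u)|\le\eta\varrho=B$ at every step that is not far. By Lemma 1, the index chosen at an alarm has $e_i(u)>B$. At a quiet step, $\psi_i(u)\le4B-\Delta$ for all $i$.

*An invariant.* After $k$ records,
$$\Pi_i(s,\lambda_i)\le-k\Delta+5c_i,\qquad \lambda_i\le1+k+2Tc_i/B.\tag{3.4}$$
Both inequalities hold initially, and the second is preserved by the update rule. For the first, consider a record of $u$.

- If $e_i(u)\le B$, then by subadditivity $\Pi_i$ increases by at most $f_i(u)\le-\Delta+e_i(u)$.
- If $e_i(u)>B$, then by Lemma 1 it increases by at most $\psi_i(u)+B\le-\Delta+5B$, while $c_i$ increases by $B$.

This proves (3.4).

Let $Z$ be the sum of $\sum_ip_ie_i(u)$ over the recorded points, with $p$ taken just before each record. Since $\exp(x)\le1+2x$ on $[0,1]$, a record multiplies $\sum_i\exp(c_i/B)$ by at most $1+\frac2B\sum_ip_ie_i(u)$. Therefore
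$$\max_ic_i\le B\ln m+2Z.\tag{3.5}$$

*The stochastic steps.* Put $\bar u=(1-\beta)u+\beta w$. Nonexpansiveness of the projection and Young's inequality give
$$\|u^+-x_*\|^2\le\|\bar u-x_*\|^2-2h\langle\hat g,u-x_*\rangle+2h^2\|\hat g\|^2+\beta^2\|u-w\|^2,$$
where
$$\|\bar u-x_*\|^2=(1-\beta)\|u-x_*\|^2+\beta\|w-x_*\|^2-\beta(1-\beta)\|u-w\|^2.$$
Given the past and $i$, convexity and $f_i(x_*)\le-\Delta$ imply $\mathbb E\langle\hat g,u-x_*\rangle\ge e_i(u)$. The next anchor is $u$ with probability $\beta$, and $w$ otherwise. So the potential $\Phi=\|u-x_*\|^2+\|w-x_*\|^2$ satisfies, conditionally on the past,
$$\mathbb E\Phi^+\le\Phi-2h\,\mathbb Ee_i(u)-\frac\beta2\|u-w\|^2+2h^2G^2.$$
Initially $\Phi\le2R^2$, and $2h^2G^2N=2R^2$. Summing over the steps $t$, we obtain
$$\sum_t\mathbb Ee_{i_t}(u_t)\le2GR\sqrt N\le N\delta,\qquad \sum_t\mathbb E\|u_t-w_t\|^2\le\frac{8R^2}\beta=\frac{N\varrho^2}{100}.$$
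Hence the expected number of alarms is at most $N/T$, and that of far steps is at most $N/100$. The coins are independent of the past. It follows that $\mathbb EZ\le\beta N\delta=B$, and that the expected number of heads at non-quiet steps is at most $T/50$.

*Conclusion.* By the Chebyshev and Markov inequalities, the following events fail with probabilities at most $0.08$, $0.08$ and $1/12$:

- the number of heads lies in $[3T/4,\,5T/4]$;
- at most $T/4$ heads occur at non-quiet steps;
- $Z\le12B$.

So all three hold with probability at least $3/4$. In that case $T/2\le k\le5T/4$, and (3.5) gives $c_i\le\Lambda B$. By (3.4), $\lambda=\max_i\lambda_i\le3\Lambda T$, and for every $i$,
$$\lambda f_i(s/\lambda)\le\Pi_i(s,\lambda_i)\le-\frac{T\Delta}2+5\Lambda T\delta=-\frac{T\Delta}4.$$
This is the claimed decrease.

Each head costs at most $3m$ calls. By Theorem 3 and (3.1), with probability at least $0.9$ the real run equals the ideal one and the procedure costs $O(mT\ln^3(mN))$ calls. The total success probability is at least $0.65$. ∎

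**Proof of Theorem 1.** Start at any interior point. Its residual is at most $GR$. A *stage* runs Algorithm 1 from the current point for every $\Delta=2^j\varepsilon\le GR$, $j\ge0$, and aborts any run that exceeds the call bound of Lemma 2. It then evaluates $F$ at the outputs and keeps the best point seen so far.

If the current residual $E$ exceeds $\varepsilon$, one guess satisfies $E/2\le\Delta\le E$. By Lemma 2, with probability at least $1/2$ the stage multiplies $E$ by at most $1-1/(24\Lambda)$. The residual never increases. Hence $\mathbb E[E\,\mathbf 1\{E>\varepsilon\}]$ contracts by a factor $1-1/(48\Lambda)$ per stage. By Markov's inequality, $O(\Lambda\ln(2+K/\gamma))$ stages suffice. Substituting $T$ and $N$ gives the first bound.

In the strongly convex case, the same guess satisfies $\|x_0-x_*\|^2\le2E/\mu\le4\Delta/\mu$. Running each phase with $R=2\sqrt{\Delta/\mu}$ gives the second bound. ∎

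### 3.3. Maximum of affine functions: the lower bound

The notation in this subsection is independent of that in Algorithm 1. Let $T,m$ be as in Theorem 2, and put
$$J=\frac T4-1,\qquad\Lambda=3\ln m,\qquad\tau=\frac Tm,\qquad\gamma^2=\Lambda T^2\tau,$$
$$Q=\Big\{x\in[0,1]^m:\ \sum_vx_v\le T\Big\}.$$
The diameter of $Q$ is at most $\sqrt{2T}$. We call the function indices $i\in\{1,\dots,m\}$ *rows* and the coordinates $v$ *nodes*. The coordinate vectors are $e_v$.

Let $\omega=(\alpha,\beta)$ be a pair of independent uniform permutations of $\{1,\dots,m\}$. Independently, draw masks $\xi_i\sim N(0,\gamma^2I)$. Define
$$f_0(x)=T(1-x_1),\qquad f_i(x)=\langle s_i+\xi_i,x\rangle,\qquad s_i=T\big(e_{\alpha(i)}-e_{\beta(i)}\big).$$
The nodes $\alpha(i)$ and $\beta(i)$ are the *endpoints* of row $i$. The function $f_0$ is known to the method. A call to row $i$ returns the exact value and
$$g=\xi_i+\zeta+T\chi s_i,\qquad \zeta\sim N(0,T\gamma^2I),\quad\chi\sim\operatorname{Bernoulli}(1/T),\tag{3.6}$$
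with fresh independent $\zeta$ and $\chi$.

Starting from $v_0=1$, define a path by $i_j=\alpha^{-1}(v_{j-1})$ and $v_j=\beta(i_j)$. Let $\mathcal C$ be the event that $v_0,\dots,v_T$ are distinct. The cycle of a uniform permutation through a given element has uniformly distributed length, so $\Pr(\mathcal C)=1-T/m$.

**Lemma 3.** *If $C$ in Theorem 2 is large enough, then with probability at least $0.9$ both of the following hold:*

1. *The oracle satisfies (1.3) and (1.5) with $G=\sigma=4\sqrt\Lambda\,T^2$.*
2. *Every $1/2$-solution $x$ has $x_{v_J}>1/2$.*

**Proof.** The estimate (3.6) is unbiased, and $\mathbb E\|\zeta\|^2=\Lambda T^4$. Its squared error is at most $2\|\zeta\|^2+4T^4$, which gives (1.5) by the moment generating function of the chi-squared law. Its variance is at most $2\Lambda T^4$. Except with probability exponentially small in $m$, all masks satisfy $\|\xi_i\|^2\le4\Lambda T^3$. Then $\|s_i+\xi_i\|^2\le2\Lambda T^4$, which proves part 1.

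On $\mathcal C$, define $\bar x\in Q$ by $\bar x_{v_j}=1-j/T$ for $0\le j\le T$, with zeros elsewhere. Then $f_0(\bar x)=0$ and $\langle s_i,\bar x\rangle\le1$ for every row.

Given $\omega$, each $\langle\xi_i,\bar x\rangle$ and each coordinate of $\sum_{j\le J}\xi_{i_j}$ is a centered Gaussian variable. Its variance is at most $T\gamma^2\le3/(C\ln m)$. For large $C$, a union bound gives, with probability at least $0.95$,
$$\max_i\langle\xi_i,\bar x\rangle\le\frac18,\qquad\Big\|\sum_{j\le J}\xi_{i_j}\Big\|_\infty\le\frac1{32}.$$
Then $F(x_*)\le9/8$. Averaging $f_0,f_{i_1},\dots,f_{i_J}$ gives
$$F(x)\ge4(1-x_{v_J})-\frac18\qquad(x\in Q).$$
If $x_{v_J}\le1/2$, the residual is at least $3/4$. ∎

It remains to show that $v_J$ is hard to find. Fix the internal randomness of a method making $N\le cmT$ calls. Let $H_t$ be the history after $t$ calls, augmented by the indicators $\chi$. Let $q_i$ be the number of calls to row $i$ so far, and let $P_i$ be the orthogonal projector onto the span of their query points. At time $t$ we use the following terms.

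- A pair $(i,v)$ is *hot* if $\|P_ie_v\|^2>\tau$.
- A row is *open* if $q_i>T/10$ or one of its calls had $\chi=1$.
- A node is *open* if it is hot for more than $m/10$ rows.
- A row is *clean* if neither it nor its endpoints are open, and neither endpoint is hot for it.

A row that stops being clean never becomes clean again. Let $U_t$ be the number of rows that are not clean.

Since $\sum_v\|P_ie_v\|^2\le q_i$, row $i$ has at most $q_i/\tau$ hot nodes. For a row that is not open, this is at most $m/10$. Let $r_t$ be the row called at step $t$, and let $V_t$ be the set of nodes that become hot for it at that step. Both are determined by $H_{t-1}$, and
$$\sum_t|V_t|\le Nm/T.\tag{3.7}$$

**Lemma 4.** *There are an absolute constant $C_0$ and events $\mathcal G_t$, each determined by $H_t$ and the set of clean rows, with the following properties.*

1. *Outside an event of probability $2/m$, for every $t$ the inequality $U_t\le m/10$ implies $\mathcal G_t$.*
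2. *On $\mathcal G_t$, every clean row $i$ has at least $0.7m$ clean partners $i'$, counting $i$ itself. Exchanging $\alpha(i)$ and $\alpha(i')$ for a partner gives a configuration $\omega'$ with the same clean rows, and*
$$\Pr(\omega\mid H_t)\le C_0\Pr(\omega'\mid H_t).\tag{3.8}$$

*Part 2 also holds with $\beta$ in place of $\alpha$.*

**Proof.** Let $\bar\xi_i$ be the sum of the vectors $g-T\chi s_i$ over the calls to row $i$, divided by $T+q_i$. For fixed query points, the law of $\xi_i$ given these vectors is $N(\bar\xi_i,\gamma_i^2I)$, where $\gamma_i^2=\gamma^2T/(T+q_i)$. The exact values reveal $P_i(s_i+\xi_i)$. For a row that is not open, the vector
$$y_i=P_i(s_i+\xi_i-\bar\xi_i)$$
is therefore determined by $H_t$.

The masks are independent, and each query is a function of the preceding history. Hence the likelihood of $H_t$ is a product over rows, and each factor is the same as if its query points had been fixed in advance. For a row that is not open, the factor, as a function of a candidate $s$ for $s_i$, is proportional to
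$$\exp\left(\frac{\langle y_i,s\rangle-\frac12\|P_is\|^2}{\gamma_i^2}\right).\tag{3.9}$$

To bound $y_i$, fix $\omega,i,v$ and $\theta=\pm\Lambda T$. Compare the true oracle with one that adds $\theta x_v$ to the reported values of $f_i$ and leaves the gradients unchanged. The likelihood ratio is
$$\exp\left(\frac{\theta\langle P_i(\xi_i-\bar\xi_i),e_v\rangle-\frac12\theta^2\|P_ie_v\|^2}{\gamma_i^2}\right).$$
It is a nonnegative martingale with mean one, so it ever exceeds $\exp(\Lambda)$ with probability at most $\exp(-\Lambda)$. Take a union bound over $i$, $v$ and the sign. Outside an event of probability $2/m$, at all times every pair that is not hot satisfies
$$|\langle P_i(\xi_i-\bar\xi_i),e_v\rangle|\le\frac{\gamma^2}T+\frac{\Lambda T\tau}2=\frac{3\gamma^2}{2T}.$$
If row $i$ is also clean, then $|\langle P_is_i,e_v\rangle|\le2T\tau\le2\gamma^2/T$.

Define $\mathcal G_t$ by two conditions: $U_t\le m/10$, and $|\langle y_i,e_v\rangle|\le4\gamma^2/T$ whenever $i$ is clean and $(i,v)$ is not hot. Part 1 follows.

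For part 2, call a clean row $i'$ a partner of $i$ if neither $(i,\alpha(i'))$ nor $(i',\alpha(i))$ is hot. There are at least $0.9m$ clean rows, and each of the two conditions excludes at most $m/10$ of them. The exchange preserves the set of clean rows.

Only two likelihood factors change. For each, both before and after the exchange,
$$|\langle y_i,s\rangle|\le8\gamma^2,\qquad \tfrac12\|P_is\|^2\le2\gamma^2,\qquad\gamma_i^2\ge\gamma^2/1.1.$$
So the exponent in (3.9) lies in $[-11,11]$. The prior on $\omega$ is uniform, and (3.8) holds with $C_0=\exp(44)$. The argument for $\beta$ is identical. ∎

**Lemma 5.** *For an absolute constant $C_1$,*
$$\sum_t\mathbb E\big[\mathbf 1_{\mathcal G_{t-1}}(U_t-U_{t-1})\big]\le C_1N/T.\tag{3.10}$$
*The event $\mathcal G=\bigcap_{t\le N}\mathcal G_t$ has probability at least $1-2/m-10C_1c$.*

**Proof.** At most $11N/T$ rows become open in expectation. By (3.7), at most $10N/T$ nodes become open, and each is an endpoint of at most two rows. The only other way to stop being clean at step $t$ is for $r_t$ to have an endpoint in $V_t$.

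Fix $H_{t-1}$. Consider the configurations in $\mathcal G_{t-1}$ for which $r_t$ is clean and $\alpha(r_t)\in V_t$. Sum (3.8) over these configurations and all partners $i'$ of $r_t$. A given image $\omega'=(\alpha',\beta)$ arises at most $|V_t|$ times, because $\alpha'(i')\in V_t$. So these configurations have total conditional probability at most $2C_0|V_t|/m$. The same holds for $\beta$. By (3.7), we get (3.10) with $C_1=31+4C_0$.

Outside the exceptional event of Lemma 4, the first failure of $\mathcal G_t$ requires $U_t>m/10$. Markov's inequality applied to (3.10) gives the second claim. ∎

The *trajectory* of a row $i$ is the alternating list of $J$ rows and $J$ nodes
$$\operatorname{tr}(i)=\big(i,\ \beta(i),\ \alpha^{-1}\beta(i),\ \beta\alpha^{-1}\beta(i),\ \dots\big).$$
The *frontier* $I_t$ is the first of $i_1,\dots,i_J$ that is clean at time $t$. Expressions involving $I_t$ are taken to be zero if there is no such row. The next lemma says that, from the frontier onward, the path looks like the trajectory of a random row.

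**Lemma 6.** *For every nonnegative function $\Gamma$ of a trajectory, possibly depending on $H_t$,*
$$\mathbb E\big[\mathbf 1_{\mathcal G_t\cap\mathcal C}\,\Gamma(\operatorname{tr}(I_t))\mid H_t\big]\le\frac{2C_0}m\,\mathbb E\Big[\mathbf 1_{\mathcal G_t}\sum_i\Gamma(\operatorname{tr}(i))\ \Big|\ H_t\Big].$$

**Proof.** Fix $H_t$ and a configuration $\omega\in\mathcal G_t\cap\mathcal C$ with frontier $i$. The rows of $\operatorname{tr}(i)$ are distinct, and at least $0.7m-J\ge m/2$ partners $i'$ lie outside this list.

Exchanging $\alpha(i)$ and $\alpha(i')$ leaves $\operatorname{tr}(i)$ unchanged and preserves $\mathcal G_t$. The path rows before $i$ are not clean, so they are also unchanged, and the new frontier is $i'$. Thus $(\omega',i)$ determines $i'$, and hence $\omega$. The map $(\omega,i')\mapsto(\omega',i)$ is therefore injective. Multiply (3.8) by $\Gamma(\operatorname{tr}(i))$ and sum over $(\omega,i')$. ∎

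**Proof of Theorem 2.** Let $Y$ be the number of rows among $i_1,\dots,i_J$ that are not clean at time $N$. For step $t$, define three functions of a trajectory:

- $\Gamma_t^1$ indicates that its first row is $r_t$;
- $\Gamma_t^2$ counts its other rows that stop being clean at step $t$;
- $\Gamma_t^3$ counts its nodes in $V_t$.

Both endpoints of every row after the first appear in the list. So these functions are determined by $H_{t-1}$ and $\chi_t$. Since $\chi_t$ is independent of $(\omega,H_{t-1})$, Lemma 6 applies after conditioning on it. Each position in $\operatorname{tr}(i)$ is a bijective function of $i$. Hence the sums of the three functions over all starting rows are at most $1$, $J(U_t-U_{t-1})$ and $J|V_t|$, respectively.

We claim that on $\mathcal C$, with the functions evaluated at $\operatorname{tr}(I_{t-1})$,
$$Y\le\sum_t\left(\Gamma^1_t+\Gamma^2_t\right)+\frac{20}m\sum_t\left(1+\Gamma_t^3\right).\tag{3.11}$$
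Every clean path row lies in the trajectory of the frontier. So the first sum counts every loss of a clean path row, except when the frontier is lost because one of its endpoints opens.

Such an endpoint has become hot for more than $m/10$ rows. Each of those pairs was created at a step $t$ that began with this node being an endpoint of a clean path row. At that step the node was either $\alpha(I_{t-1})$ or a node of $\operatorname{tr}(I_{t-1})$, so the pair is counted in $1+\Gamma_t^3$. A node is an endpoint of at most two rows, and (3.11) follows.

By Lemma 6, (3.7), (3.10) and $J\le T$,
$$\mathbb E\big[Y\mathbf 1_{\mathcal G\cap\mathcal C}\big]\le\frac{2C_0}m\left(N+C_1N+20N\right)+\frac{20N}m\le C_2cT$$
for an absolute constant $C_2$. Since $J\ge T/8$, the probability that $\mathcal G\cap\mathcal C$ holds and no frontier remains is at most $8C_2c$.

The output $\hat x\in Q$ has at most $2T$ coordinates greater than $1/2$. If a frontier remains, $v_J$ is a node of its trajectory. Apply Lemma 6 at time $N$, with $\Gamma$ counting the nodes $v$ for which $\hat x_v>1/2$. Together with the preceding bounds, this gives
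$$\Pr\left(\hat x_{v_J}>\tfrac12\right)\le\frac{T+2}m+10C_1c+8C_2c+\frac{4C_0TJ}m\le0.1,$$
for small $c$ and large $C$.

Average over the internal randomness of the method. By Lemma 3, there is an admissible instance on which it finds a $1/2$-solution with probability at most $1/9$. This instance has
$$\frac{\sigma R}\varepsilon=8\sqrt{2\Lambda}\,T^{5/2}.$$
Rescaling the variables and values gives the prescribed $R$ and $\varepsilon$, with noise level at most the prescribed $\sigma$. ∎

**Proof of the Corollary.** The upper bound is Theorem 1. We prove the lower bound term by term.

*The term $m\kappa^{1/3}$.* The condition $L\varepsilon\le G^2$ means $\kappa\le K^2$, so this is (1.6) with a noiseless oracle.

*The term $m$.* On $Q=[-R/2,R/2]$, place $G(R/2\pm x)$ at a random index with a random sign, and let the other functions be zero. The two signs have disjoint sets of $\varepsilon$-solutions, and finding the index takes $\Omega(m)$ calls.

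*The term $M^2$.* We check that the standard bound survives exact values. On the unit ball of $\mathbb R^n$, with $n$ large, let every $f_i$ equal $\langle a,x\rangle$, where $a\sim N(0,I/n)$. Let $g=a+N(0,I)$. When $\|a\|\le2$, we may take $G=\sigma=2\sqrt n$.

After $N\le n/100$ calls, the posterior of $a$ is Gaussian with covariance $(I-P')/(n+N)$, where $P'$ projects onto the span of the queries. Its mean therefore has expected squared norm at most
$$1-\frac{n-N}{n+N}\le0.02.$$
Hence any output satisfies $\mathbb E\langle a,\hat x\rangle^2\le0.02+1/n\le0.03$. With probability at least $0.8$, we have both $|\langle a,\hat x\rangle|<1/2$ and $0.9\le\|a\|\le2$. The residual then exceeds $\varepsilon=1/3$. Here $M=12\sqrt n$, so $\Omega(M^2)$ calls are necessary.

*The term $mM^{2/5}$.* Apply Theorem 2 with $m-1$ rows and the largest admissible $T$. If no $T$ is admissible, use the bound $\Omega(m)$. In either case,
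$$\mathcal N\ge\tilde\Omega\left(m\min\{M^{2/5},m^{1/4}\}\right).$$
If $m^{1/4}<M^{2/5}$, then $mM^{2/5}<M^2$, and the preceding bound applies. ∎
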